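# Semi-Supervised Q-Learning Without a Margin Condition: Minimax Rates and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for semi-supervised Q-learning assumes that the dimension is fixed and that treatments are never tied. We remove both assumptions. There are $d$ features with an unknown sub-Gaussian law and $N\ge d$ records, of which $n\ge\sqrt d$ carry outcomes. For any fixed number of stages and treatments, the minimax rate for the optimal value and for early-stage Q-learning coefficients is
$$\frac{d^{1/4}}{\sqrt n}+\frac{d}{\sqrt{N(n+d)}},$$
up to powers of $\log d$. We also determine how outcome surrogates improve this rate. Ordinary Q-learning has rate $\sqrt{d/n}$, and no learned regime has regret of smaller order. Unlabeled data therefore change the rate of convergence: with enough of them, the optimal value can be estimated from about $\sqrt d$ labels, whereas attaining it takes $d$. Our estimator is not computationally efficient, and we show that this is unavoidable. Under a standard lattice assumption, no polynomial-time method improves on ordinary Q-learning by any power of $d$.

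## 1 Introduction

A basic question in personalized medicine is how good the best sequential treatment rule can be. Q-learning answers it by regressing backward in time and maximizing over treatments at each stage. Electronic health records supply many features for this purpose, but outcomes are available only for the few charts that are reviewed by hand. The number $d$ of features is therefore often not small relative to the number $n$ of labels, while the number $N$ of records is large.

Sonabend-W et al. (2020) developed semi-supervised learning (SSL) methods for this setting. They showed that unlabeled records and outcome surrogates reduce the asymptotic variance of Q-learning. Related gains are known for regression (Chakrabortty and Cai, 2018), treatment effects (Kallus and Mao, 2020) and single-stage rules (Peng et al., 2026). The theory of Sonabend-W et al. keeps $d$ fixed and assumes that treatment effects do not vanish. The second condition excludes the exceptional laws of Robins (2004), at which the maximum is not differentiable and regular estimators do not exist (Hirano and Porter, 2012). Comparisons of two similar drugs can easily lie near such laws.

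Many methods address this non-regularity (Chakraborty et al., 2010; Laber et al., 2014; Luedtke and van der Laan, 2016; Zhu et al., 2019; Shi et al., 2020). They work in fixed dimension, or under conditions that make the regret of the learned regime negligible. Bias corrections for growing dimension need a smooth target (Lin et al., 2024; Chang and Kuchibhotla, 2026). For a general Lipschitz functional, the plug-in rate $\sqrt{d/n}$ cannot be improved (Koltchinskii and Zhilova, 2021).

The closest work concerns a single stage. Building on Kong and Valiant (2018), Kong et al. (2020) estimated the optimal value to accuracy $\epsilon$ from about $\sqrt d/\epsilon^2$ labels when the features are Gaussian with known covariance. Lee et al. (2023) obtained a $\sqrt d$ dependence beyond the Gaussian case by polynomial approximation, at a cost that is not polynomial in $1/\epsilon$. To our knowledge the minimax rate for non-Gaussian features was unknown even for one stage, and no improvement on $\sqrt{d/n}$ was known for several stages.

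We make three contributions.

1. We construct an estimator that attains the rate in the abstract for any fixed number of stages. It needs no margin condition, no sparsity and no model for the feature law beyond light tails.
2. We prove a lower bound that matches up to powers of $\log d$, jointly in $n$, $N$, $d$ and the accuracy of the surrogates.
3. We show that any polynomial-time estimator that beats ordinary Q-learning by a power of $d$ would solve the continuous learning with errors problem of Bruna et al. (2021).

Several ingredients are borrowed. Smoothing a functional and estimating the smoothed version without bias follows Lepski et al. (1999) and Cai and Low (2011). Our unbiased estimator is a form of the Poisson estimator (Beskos et al., 2006). We also use minimum distance estimation (Yatracos, 1985) and multilevel randomization (Giles, 2008; Rhee and Glynn, 2015; Syed and Wang, 2023). The lower bounds hide a non-Gaussian direction, as in Diakonikolas et al. (2017), and split Gaussian noise in a manner similar to Brakerski and Döttling (2020). The main new point is that integration against any sub-Gaussian law makes the error depend on the Frobenius norm of a second moment matrix, rather than its trace. This control can then be passed backward through each maximization.

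Section 2 sets up the problem. Sections 3 and 4 construct the estimator, Section 5 states the results, and Section 6 discusses them. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2 Problem setup

There are $T\ge1$ stages and $K\ge2$ treatments. At stage $t$ a patient with history $H_t$ receives $A_t\in\{1,\dots,K\}$ and then has outcome $Y_{t+1}$. For each treatment $a$, let $X_t(a)\in\mathbb R^{d_t}$, $d_t\le d$, be a known function of $(H_t,a)$. Write $X_t=X_t(A_t)$ and $\Sigma_t=\mathbb E[X_tX_t^\top]$, and let $\Phi_t$ be the matrix with rows $X_t(a)^\top$.

A scalar surrogate $W_t$ predicts $Y_{t+1}$. It may be the output of an independently trained imputation model, and it is zero if no surrogate is available. We observe histories, treatments and surrogates for $N$ independent patients with common law $\mathbb P$. We observe outcomes only for the first $n\le N$ of them. Proposition 2 below allows a missing outcome to be a later regressor.

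Let $g(x)=\max_a x_a$ on $\mathbb R^K$. Add a stage zero with $X_0=1$ and $Y_1=W_0=0$. The population Q-learning parameters are
$$\theta_t=\Sigma_t^{-1}\,\mathbb E\big[X_t\{Y_{t+1}+g(\Phi_{t+1}\theta_{t+1})\}\big],\qquad t=T,\dots,0. \tag{1}$$
Here and below, terms involving $\Phi_{T+1}$ are zero.

Thus $\theta_0=\mathbb E\max_aX_1(a)^\top\theta_1$. Under consistency, sequential ignorability and positivity, $\theta_0$ is the optimal value whenever the linear Q-models are correct. Our upper bounds concern (1) whether or not the models are correct.

We call $X$ *$B$-sub-Gaussian* if $\mathbb E\exp\{(u^\top X)^2/B^2\}\le2$ for every unit vector $u$. Centering is not required. The procedure uses such a bound $B$, a bound $\sigma\in[0,1]$ on the surrogate error, and an error probability $\alpha\in(0,1/4]$. We assume $N\ge d$ and put
$$\varepsilon=\sigma\Big(1\wedge\frac{d^{1/4}}{\sqrt n}\Big)+\frac{d^{1/4}}{\sqrt N},\qquad r=\sigma\Big(1\wedge\sqrt{\frac dn}\Big)+\sqrt{\frac dN},\qquad \delta=\sqrt{\frac dN},\qquad L=\log(ed). \tag{2}$$
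Note that $\varepsilon\le r\le d^{1/4}\varepsilon$ and $r\le2$.

Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $(B,K,T,\alpha)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

## 3 Semi-Supervised Q-learning

We first set aside two cases. If $N\le C_0d$, we return zero. If $n\le C_0\sqrt d$, we ignore the labels, treat $W_t$ as the outcome and continue with $\sigma=0$. In all remaining cases $\varepsilon=d^{1/4}(\sigma n^{-1/2}+N^{-1/2})$.

We cut the data into a bounded number of disjoint folds. Labeled folds have size at least $cn$. Unlabeled folds have size at least $cN$, with labels discarded if necessary. Each occurrence of $\mathbb P_n$ or $\mathbb P_N$ is an average over a new labeled or unlabeled fold. One fold of each kind is held in reserve. If any step cannot be carried out, we return zero.

### 3.1 Traditional Q-learning

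Let $\hat\Sigma_t=\mathbb P_N[X_tX_t^\top]$. A sample-split version of Q-learning with imputed outcomes is
$$\tilde\theta_t=\hat\Sigma_t^{-1}\Big(I(n\ge d)\,\mathbb P_n[X_t(Y_{t+1}-W_t)]+\mathbb P_N\big[X_t\{W_t+g(\Phi_{t+1}\tilde\theta_{t+1})\}\big]\Big). \tag{3}$$
Its error is at most $C_1r$ with high probability (Proposition 1). At an exceptional law the error of the whole vector passes into the value. For example, if $T=1$, $\theta_1=0$ and the two features are $\pm Z$ with $Z$ standard normal, then $\tilde\theta_0$ is close to $\sqrt{2/\pi}\,\|\tilde\theta_1\|$.

### 3.2 Correcting one stage

We use (3) as a pilot and put $\Delta_t=\theta_t-\tilde\theta_t$. For a law $\Pi$ of a pair $(X,\Phi)$ with the dimensions of $(X_t,\Phi_{t+1})$, define
$$D_t^\Pi(\Delta)=\Pi\big[X\{g(\Phi(\tilde\theta_{t+1}+\Delta))-g(\Phi\tilde\theta_{t+1})\}\big],$$
with $D_T^\Pi=0$. Also define
$$e_t=W_t+g(\Phi_{t+1}\tilde\theta_{t+1})-X_t^\top\tilde\theta_t,\qquad b_t=\mathbb P[X_t(Y_{t+1}-W_t)]+\mathbb P[X_te_t].$$
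Then (1) becomes
$$\Delta_t=\Sigma_t^{-1}\{b_t+D_t^{\mathbb P}(\Delta_{t+1})\}. \tag{4}$$
The vector $b_t$ is an ordinary mean. We handle the non-smooth term $D_t^{\mathbb P}$ in three steps.

**Step I: Projection.** Enumerate the laws with finitely many rational atoms and rational masses under which $X$ and the rows of $\Phi$ are $2B$-sub-Gaussian. For $t<T$, let $\Pi_t$ be the first such law with
$$\sup_{\|\Delta\|\le C_1r}\|D_t^{\Pi_t}(\Delta)-D_t^{\mathbb P_N}(\Delta)\|\le2C_2r\delta. \tag{5}$$
From now on we condition on the pilots, the $\hat\Sigma_t$ and the $\Pi_t$.

**Step II: Samplers.** Reading a new record from the reserve has *cost* $1/n$ if it is labeled and $1/N$ if it is not. A *$\kappa$-sampler with mean $\mu$* is a pair $(\lambda,v)$. Here $\lambda>0$ is a rate and $v$ is a random vector, computed from newly read records and auxiliary randomness, such that
$$\lambda\,\mathbb Ev=\mu,\qquad \lambda\,\|\mathbb Evv^\top\|_F\le\kappa^2,\qquad \lambda\,\mathbb E[\mathrm{cost}(v)]\le1. \tag{6}$$

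Multiplying $v$ by a matrix $A$ gives a $\|A\|\kappa$-sampler with mean $A\mu$.

Samplers can also be added. Given $\kappa_j$-samplers $(\lambda_j,v_j)$, let $p_j=\kappa_j/\sum_i\kappa_i$. Use the rate $\sum_jp_j\lambda_j$, choose $j$ with probability proportional to $p_j\lambda_j$, and output $v_j/p_j$. The means add. The last two quantities in (6) are at most $\sum_j\kappa_j^2/p_j=(\sum_j\kappa_j)^2$ and $\sum_jp_j=1$. So the result is a $(\sum_j\kappa_j)$-sampler.

Let $\mathcal B_t$ be the sum of the samplers $(n,\,X_t(Y_{t+1}-W_t)/n)$ and $(N,\,X_te_t/N)$, omitting the first if $\sigma=0$. Its mean is $b_t$.

**Step III: Unbiased smoothing.** For $\tau>0$ let $g_\tau(x)=\mathbb Eg(x+\tau\xi)$, where the coordinates of $\xi$ are independent with density proportional to $\{\sin(u/4)/u\}^4$.

Suppose we have a $\kappa$-sampler $(\lambda,v)$ in $\mathbb R^{d_{t+1}}$ with mean $\mu$. Put $k_\tau=8K^2B^2\kappa^2/\tau^2$. Draw a $\mathrm{Poisson}(k_\tau\lambda)$ number of independent copies of $v/k_\tau$, and call them $v^{(1)},v^{(2)},\dots$. Define
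$$F_\tau(\Phi)=\Big[\prod_i\big\{1+(\Phi v^{(i)})^\top\nabla\big\}\,g_\tau\Big](\Phi\tilde\theta_{t+1}),\qquad U_\tau=\Pi_t\big[X\{F_\tau(\Phi)-g(\Phi\tilde\theta_{t+1})\}\big]. \tag{7}$$
The expected cost of $U_\tau$ is at most $k_\tau$. Lemma 5 shows that
$$\|\mathbb EU_\tau-D_t^{\Pi_t}(\mu)\|\le C\tau,\qquad \|\mathrm{Cov}(U_\tau)\|_F\le C\tau^2. \tag{8}$$

At a single $\Phi$, the variance of $F_\tau$ can be exponentially large. However, two independent sub-Gaussian feature vectors are nearly orthogonal, so this noise cancels in the integral. The empirical law would not do, because two draws from it coincide with probability of order $1/N$. This is the reason for Step I.

## 4 Semi-Supervised Estimation of the Optimal Value

We build samplers $\mathcal S_T,\dots,\mathcal S_1$ whose means approximate $\Delta_T,\dots,\Delta_1$. The proof shows that $\mathcal S_t$ is a $\kappa_t$-sampler, where $\kappa_t$ is a known constant multiple of $L^{T-t}\varepsilon$.

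Start with $\mathcal S_T=\hat\Sigma_T^{-1}\mathcal B_T$. Let $J=\lceil\log_2(r/\varepsilon)\rceil$ and $\tau_j=2^{-j}r$. Given $\mathcal S_{t+1}$, use it in (7) to form
$$v_0=U_{\tau_0},\qquad v_j=U_{\tau_j}-U_{\tau_{j-1}}\quad(1\le j\le J),$$
with independent draws for every $U$. With $c_j=2k_{\tau_j}$, set
$$\mathcal S_t=\hat\Sigma_t^{-1}\Big\{\mathcal B_t+\sum_{j=0}^J(c_j^{-1},\,c_jv_j)\Big\}. \tag{9}$$

To estimate $\theta_t$ for $0\le t<T$, compute one copy of $U_\tau$ from $\mathcal S_{t+1}$ with $\tau=C_3\kappa_{t+1}$, and return
$$\hat\theta_t=\tilde\theta_t+\hat\Sigma_t^{-1}\big\{\mathbb P_n[X_t(Y_{t+1}-W_t)]+\mathbb P_N[X_te_t]+U_\tau\big\}. \tag{10}$$
The estimator of the optimal value is $\hat\theta_0$.

## 5 Theoretical Results

### 5.1 Minimax rates

Fix $B\ge4$. Let $\mathcal P$ be the class of laws, with any dimensions $d_t\le d$, that satisfy the following for $1\le t\le T$.

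**Assumption 1.** The vectors $X_t$ and $X_t(a)$, $1\le a\le K$, are $B$-sub-Gaussian, and $\Sigma_t\succeq B^{-1}I$.

**Assumption 2.** $\|W_t\|_{L_4}\le B$ and $\|Y_{t+1}-W_t\|_{L_4}\le\sigma$.

These assumptions allow ties and near ties with any probability. They also allow dependent features, heteroscedastic errors and misspecified Q-models. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with correct Q-models and uniformly randomized treatments. We begin with a benchmark, which is of a standard kind.

**Proposition 1.** (a) For every law in $\mathcal P$, $\max_t\|\tilde\theta_t-\theta_t\|\le C_1r$ with probability at least $1-\alpha/4$.

(b) Every method for learning a regime has expected regret at least $cr$ at some law in $\mathcal P_0$.

**Theorem 1 (Upper bound).** Let $0\le t<T$ and let $u$ be a unit vector. For every law in $\mathcal P$, with probability at least $1-\alpha$,
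$$|u^\top(\hat\theta_t-\theta_t)|\le C\,(L^{T-1-t}\varepsilon+r\delta).$$

Write $\theta_{t1}$ for the first coordinate of $\theta_t$, so that $\theta_{01}=\theta_0$.

**Theorem 2 (Lower bound).** Let $0\le t<T$. For every estimator $\check\theta$ there is a law in $\mathcal P_0$ under which, with probability greater than $1/4$,
$$|\check\theta-\theta_{t1}|\ge c\,(\varepsilon+r\delta/L).$$

**Remark 1.**

1) The minimax rate is $\varepsilon+r\delta$ up to powers of $L$. This is also the shortest width of a uniformly valid fixed-width confidence interval. With $\sigma=1$ and $n\ge\sqrt d$, it is the rate in the abstract.

2) If $N\ge d^{3/2}$, then $r\delta\le\varepsilon$. The bounds then match up to constants for the one-stage value and for the first-stage coefficients of two-stage Q-learning.

3) Unlabeled data improve the rate even when surrogates are useless. Take $\sigma=1$ and $n=d^{5/4}$. Ordinary Q-learning has error $d^{-1/8}$. Up to logarithms, the best supervised estimator ($N=n$) has error $d^{-1/4}$, and the best estimator with $N=d^{3/2}$ has error $d^{-3/8}$.

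4) With $\sigma=1$, $n=d^{3/4}$ and $N=d^{3/2}$, the optimal value is uniformly consistently estimable. By Proposition 1(b), no learned regime has uniformly vanishing regret.

In the two-stage model of Sonabend-W et al. (2020), the missing outcome is itself a regressor: $Q_2=\beta Y_2+X_2(a)^\top\theta_2$. The next result covers that model. Let $R_s$ be the residual from the population regression of $Y_s$ on $X_2$, for $s=2,3$.

**Proposition 2.** Let $T=2$, include $Y_2$ as a main effect in $Q_2$, and assume in addition that $\mathbb ER_2^2\ge1/B$. For the resulting Q-learning parameters, some estimator attains the bound of Theorem 1, and Theorem 2 continues to hold.

### 5.2 Computational limits

As is customary for the following problem, algorithms may be randomized and we ignore finite precision.

**Assumption 3.** Let $\Gamma=\sqrt{8\pi k}$. Consider polynomially many independent pairs $(x,\psi)$ with $x\sim\mathcal N(0,I_k)$ and $\psi\in\mathbb R/2\pi\mathbb Z$. No algorithm with running time polynomial in $k$ distinguishes the following cases with advantage at least $1/3$ for all large $k$:

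- $\psi$ is uniform and independent of $x$;
- $\psi=\Gamma x^\top w+\mathcal N(0,\pi/2)$ modulo $2\pi$, where $w$ is a uniformly random unit vector common to all pairs.

This is a rescaling of the continuous learning with errors problem of Bruna et al. (2021), with their parameters $\beta=1/2$ and $\gamma=2\sqrt k$. They prove that such an algorithm would give polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

**Theorem 3 (Computational barrier).** Suppose Assumption 3 holds. Let $n,N,\sigma$ be functions of $d$ computable in time polynomial in $d$, with $\max(n,d)\le N\le d^{O(1)}$. Fix $\zeta>0$ and $0\le t<T$. No polynomial-time estimator satisfies
$$\inf_{\mathcal P_0}\ \Pr\big(|\check\theta-\theta_{t1}|\le d^{-\zeta}r\big)\ge3/4$$
for all large $d$.

**Remark 2.** By Proposition 1(a), ordinary Q-learning is optimal among polynomial-time methods up to a factor $d^{o(1)}$. When $n\ge d$ and $N\ge d^{3/2}$, it is worse than the minimax rate by $d^{1/4}$, up to logarithms.

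## 6 Discussion

Without a margin condition, labels and unlabeled records play different roles. Labels determine an error of order $d^{1/4}/\sqrt n$. Unlabeled records reduce a second error, which comes from not knowing the feature law along the unknown direction of the treatment effect. Surrogates scale the label-dependent part of both errors by $\sigma$. Using the unlabeled records fully is computationally hard.

Some questions remain. Our bounds differ by powers of $\log d$, and we have not optimized the dependence on $T$ or $K$. The estimator uses the bounds $B$ and $\sigma$. Light tails also matter: with indicators of $d$ strata, the one-stage problem resembles $\ell_1$-norm estimation, where only a logarithmic gain is possible (Cai and Low, 2011). Finally, Theorem 3 is conditional and worst-case, so efficient gains may exist for structured feature laws.

## Appendix A. Proof of Main Results

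We use the following fact (Vershynin, 2018, Theorem 4.7.1). For $m$ independent copies of a $B$-sub-Gaussian vector in $\mathbb R^d$ with second moment matrix $\Sigma\succeq B^{-1}I$, the empirical second moment matrix satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{d/m}+d/m\big). \tag{11}$$

### A.1 Upper bounds

The two cases set aside in Section 3 are harmless. If $N\le C_0d$, then $r\ge r\delta\ge1/C_0$, while $\|\theta_t\|\le C$ by Lemma 2. If $n\le C_0\sqrt d$, then $r\ge\varepsilon\ge c\sigma$, while replacing outcomes by surrogates moves each $\theta_t$ by at most $C\sigma$. We therefore treat only the remaining cases.

**Proof of Proposition 1(a).** Take $C_0$ large. By (11) and Markov's inequality, with probability at least $1-\alpha/8$ we have $\|\hat\Sigma_t-\Sigma_t\|\le C\delta\le1/(2B)$ for all $t$. Then
$$\|\hat\Sigma_t^{-1}\|\le2B,\qquad\|\hat\Sigma_t^{-1}-\Sigma_t^{-1}\|\le C\delta. \tag{12}$$

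Suppose inductively that $\|\Delta_{t+1}\|\le Cr$, so that $\|\tilde\theta_{t+1}\|\le C$. By Lemma 2, the vector in parentheses in (3) differs from $\Sigma_t\theta_t$ by three terms:

- a term of norm at most $Cr$, caused by $\Delta_{t+1}$;
- an unlabeled sampling error with mean square at most $Cd/N$;
- if $n\ge d$, a labeled sampling error with mean square at most $C\sigma^2d/n$, and otherwise an omitted mean of norm at most $C\sigma$.

Chebyshev's inequality and (12) give $\|\Delta_t\|\le Cr$, except with probability $\alpha/\{8(T+1)\}$. A union bound completes the proof. ∎

**Proof of Theorem 1.** By the preceding proof and Lemma 6, the following hold together with probability at least $1-\alpha/2$: the bounds (12), $\|\Delta_t\|\le C_1r$, the existence of each $\Pi_t$, and
$$\|D_t^{\Pi_t}(\Delta_{t+1})-D_t^{\mathbb P}(\Delta_{t+1})\|\le3C_2r\delta.$$
Condition on folds for which this is so. The vector in braces in (4) equals $\Sigma_t\Delta_t$ and has norm at most $Cr$. Hence
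$$\big\|\Delta_t-\hat\Sigma_t^{-1}\{b_t+D_t^{\Pi_t}(\Delta_{t+1})\}\big\|\le Cr\delta. \tag{13}$$

For now, extend the two reserves to infinite independent sequences. Each call of a sampler reads new records, so distinct calls are independent. Each call terminates almost surely, since the recursion has depth at most $T$ and finite branching.

*(I) The basic samplers.* By Lemma 2(ii),
$$\mathbb P[(Y_{t+1}-W_t)^2X_tX_t^\top]\preceq C\sigma^2I,\qquad \mathbb P[e_t^2X_tX_t^\top]\preceq CI.$$
These matrices have Frobenius norms at most $C\sigma^2\sqrt d$ and $C\sqrt d$. By the addition rule, $\mathcal B_t$ is a $C\varepsilon$-sampler.

*(II) The recursion.* We claim that $\mathcal S_t$ is a $\kappa_t$-sampler whose mean $\mu_t$ satisfies
$$\|\mu_t-\Delta_t\|\le C(\varepsilon+r\delta). \tag{14}$$
For $t=T$ this follows from (I) and (13).

Suppose the claim holds at $t+1$. Since $\varepsilon\le r$ and $\delta\le1$, we have $\|\mu_{t+1}\|\le Cr$. Therefore $\|D_t^{\Pi_t}(\mu_{t+1})\|\le C\tau_0$. By (8), for every $0\le j\le J$,
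$$\|\mathbb Ev_j\|\le C\tau_j,\qquad \|\mathbb Ev_jv_j^\top\|_F\le\|\mathrm{Cov}(v_j)\|_F+\|\mathbb Ev_j\|^2\le C\tau_j^2.$$
The expected cost of $v_j$ is at most $c_j$, and $c_j\tau_j^2\le C\kappa_{t+1}^2$. So $(c_j^{-1},c_jv_j)$ is a $C\kappa_{t+1}$-sampler with mean $\mathbb Ev_j$.

Since $r\le d^{1/4}\varepsilon$, we have $J+1\le CL$. Thus (9) is a $C(\varepsilon+L\kappa_{t+1})$-sampler, which gives the stated $\kappa_t$.

The means of the $v_j$ telescope to $\mathbb EU_{\tau_J}$, and $\tau_J\le\varepsilon$. By (8),
$$\big\|\mu_t-\hat\Sigma_t^{-1}\{b_t+D_t^{\Pi_t}(\mu_{t+1})\}\big\|\le C\varepsilon.$$
As $D_t^{\Pi_t}$ is $C$-Lipschitz, comparison with (13) proves (14).

*(III) The final estimator.* By (8), (13) and (14), the bias of (10) has norm at most $C(\tau+\varepsilon+r\delta)$. The operator norm is at most the Frobenius norm, so
$$\mathrm{Var}(u^\top\hat\theta_t)\le C(\sigma^2/n+1/N+\tau^2).$$
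Recall that $\tau=C_3\kappa_{t+1}$. Chebyshev's inequality gives the stated bound, except with probability $\alpha/4$.

The expected total cost is at most $k_\tau=8K^2B^2/C_3^2$. Exhausting either actual reserve costs at least $c$. For large $C_3$, Markov's inequality bounds the probability of this by $\alpha/4$. Otherwise the actual estimator equals the one just analyzed. ∎

### A.2 Lower bounds

**A submodel.** For $1\le t<T$ let $X_t(a)=1$ and $Y_{t+1}=W_t=0$. At stage $T$ draw $Z\in\mathbb R^d$ independently of the past. Let $X_T(1)=Z$ and $X_T(a)=-Z$ for $a\ne1$. Treatments are uniformly randomized.

Let $y=Z^\top\vartheta+\xi$, where $\|\vartheta\|\le1$ and $\xi$ is independent centered Gaussian noise of variance at most one. Set $Y_{T+1}=\varsigma y$ if $A_T=1$, and $Y_{T+1}=-\varsigma y$ otherwise. The Q-models are correct, and
$$\theta_t=\varsigma V\quad\text{for all }t<T,\qquad V=\mathbb E|Z^\top\vartheta|.$$

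The density of $Z$ will lie between $\phi/2$ and $2\phi$, where $\phi$ is the standard normal density on $\mathbb R^d$. Then Assumption 1 holds, and $\|y\|_{L_4}\le6^{1/4}+3^{1/4}<3$. Assumption 2 holds in each of two versions:

- $\varsigma=\sigma/3$ and $W_T=0$, so that $y$ is seen on $m=n$ records;
- $\varsigma=1/3$ and $W_T=Y_{T+1}$, so that $y$ is seen on $m=N$ records.

Put $\varepsilon_m=1\wedge d^{1/4}m^{-1/2}$ and $r_m=1\wedge\sqrt{d/m}$. Then $\varepsilon=\sigma\varepsilon_n+\varepsilon_N$ and $r=\sigma r_n+r_N$. We may use whichever version gives the larger bound. It therefore suffices to study estimation of $V$ from $Z_1,\dots,Z_N$ and $y_1,\dots,y_m$, with $(\varepsilon_m,r_m)$ in place of $(\varepsilon,r)$.

**Simulating the labels.** Let $s^2=c_0/(m+d)$ and $\rho=s\sqrt d$, so that $\rho\asymp r_m$. Draw
$$\vartheta\sim\mathcal N(0,s^2I),\qquad \eta\mid\vartheta\sim\mathcal N(\vartheta,s^2I).$$
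Then $\eta\sim\mathcal N(0,2s^2I)$ and $\vartheta\mid\eta\sim\mathcal N(\eta/2,s^2I/2)$.

Fix $0<a\le1/4$ and $\omega>0$. Given $(\vartheta,\eta)$, let the $Z_i$ be independent, with density $\phi$ under $\mathsf H_0$ and
$$p_\vartheta(z)=\phi(z)\,\frac{1+a\cos(\omega z^\top\vartheta)}{1+a\exp(-\omega^2\|\vartheta\|^2/2)}$$
under $\mathsf H_1$.

Let $\mathbf Z$ be the matrix with rows $Z_1^\top,\dots,Z_m^\top$. If $s\|\mathbf Z\|\le1$, generate
$$(y_1,\dots,y_m)^\top\sim\mathcal N(\mathbf Z\eta,\ I-s^2\mathbf Z\mathbf Z^\top). \tag{15}$$
The vector $\eta-\vartheta$ is independent of $(\vartheta,Z_1,\dots,Z_N)$. Given these variables, (15) therefore has the correct law $\mathcal N(\mathbf Z\vartheta,I)$.

By (11), $\mathbb E\|\mathbf Z\|^2\le C(m+d)$. Choose $c_0\le0.002$ so small that $s\|\mathbf Z\|>1$ has probability at most $0.002$ under both hypotheses. On that event set the $y_i$ to zero. Write $\gamma=\sqrt{2/\pi}$.

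**Lemma 1.** There is an absolute constant $w_0\ge1$ with the following property. Let $\Lambda=a/(\omega^2\rho)$, and suppose that $\omega\rho\ge2w_0$ and $\Lambda\ge240s$. Suppose an estimator is within $\Lambda/25$ of $V$ with probability at least $3/4$ throughout the submodel. Apply it with the labels (15), and reject $\mathsf H_0$ when it is below $\gamma(\rho-\Lambda/8)$. This test uses only $(\eta,Z_1,\dots,Z_N)$, and both of its error probabilities are below $0.27$.

**Proof.** Let $G$ be standard normal. Two integrations by parts and the Riemann–Lebesgue lemma give
$$\mathbb E[|G|\cos(wG)]=\gamma\int_0^\infty xe^{-x^2/2}\cos(wx)\,dx=-\gamma w^{-2}\{1+o(1)\}\quad\text{as }w\to\infty.$$
Under $\mathsf H_0$, $V=\gamma\|\vartheta\|$. Under $\mathsf H_1$, if $w=\omega\|\vartheta\|\ge w_0$,
$$V=\gamma\|\vartheta\|+\frac{a\|\vartheta\|\,\{\mathbb E[|G|\cos(wG)]-\gamma e^{-w^2/2}\}}{1+ae^{-w^2/2}}\le\gamma\Big(\|\vartheta\|-\frac{a}{2\omega^2\|\vartheta\|}\Big).$$

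Since $\mathbb E(\|\vartheta\|-\rho)^2\le2s^2$, we have $|\|\vartheta\|-\rho|\le15s\le\Lambda/16$ with probability at least $0.99$. On this event $\rho/2\le\|\vartheta\|\le2\rho\le1$, because $\Lambda\le\rho$. Hence $V\ge\gamma(\rho-\Lambda/16)$ under $\mathsf H_0$, and $V\le\gamma(\rho-3\Lambda/16)$ under $\mathsf H_1$.

Both bounds are at distance $\gamma\Lambda/16>\Lambda/25$ from the threshold. Each error probability is thus at most $0.25+0.01+0.002$. ∎

**Proof of Theorem 2.** *(I) The term $\varepsilon_m$.* This is the usual detection argument (Ingster et al., 2010). Let $Z$ be standard normal. Compare $\vartheta=0$ and unit noise variance with $\vartheta$ uniform on $\{\pm h/\sqrt d\}^d$ and noise variance $1-h^2$. Take $h^2=c_1\varepsilon_m^2$ with $c_1\le1/2$. The values of $V$ are $0$ and $\gamma h$.

By Mehler's formula, the likelihood ratios of one pair $(Z,y)$ at $\vartheta$ and $\vartheta'$ have inner product $(1-\vartheta^\top\vartheta')^{-1}$. Let $S$ be $d^{-1/2}$ times a sum of $d$ independent signs. The chi-square divergence of the mixture satisfies
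$$1+\chi^2=\mathbb E(1-h^2S/\sqrt d)^{-m}\le\mathbb Ee^{2c_1|S|}\le(2\sqrt e)^{2c_1}.$$
For small $c_1$ the total variation distance is below $1/2$. So no estimator is within $\gamma h/3$ of $V$ with probability at least $3/4$ at all these laws.

*(II) The term $r_m\delta/L$.* If $d$ is bounded, then $r_m\le C\varepsilon_m$ and (I) suffices. For large $d$, take $a=\delta/4$ and $\omega\rho=4\sqrt{\log d}$, so that $\Lambda\asymp r_m\delta/L$. If $\Lambda<240s$, then $\Lambda\le C\varepsilon_m$ and (I) again suffices. Otherwise, by Lemma 1, it is enough to show that $\mathsf H_0$ and $\mathsf H_1$ are close in total variation.

The law of $\eta$ is the same under both hypotheses, so condition on $\eta$. Let $\vartheta,\vartheta'$ be independent draws from the conditional law of $\vartheta$. Computing the Gaussian covariance of the two cosines gives
$$\int\frac{p_\vartheta p_{\vartheta'}}{\phi}\le1+a^2e^{-\omega^2(\|\vartheta\|^2+\|\vartheta'\|^2)/2}\{\cosh(\omega^2\vartheta^\top\vartheta')-1\}\le1+a^2\max_\pm e^{-\omega^2\|\vartheta\pm\vartheta'\|^2/2}.$$

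Both $\vartheta+\vartheta'$ and $\vartheta-\vartheta'$ are Gaussian with covariance $s^2I$. By Anderson's inequality, each has norm at most $\rho/2$ with probability at most $\Pr(\chi_d^2\le d/4)\le e^{-d/4}$. Outside these two events the maximum above is at most $d^{-2}$.

Since $Na^2=d/16$, the conditional chi-square divergence for $(Z_1,\dots,Z_N)$ satisfies
$$1+\chi^2\le e^{1/(16d)}+2e^{-d/4}e^{d/16}.$$
The right side tends to one and does not depend on $\eta$. So for large $d$ the test in Lemma 1 cannot exist. ∎

**Proof of Proposition 1(b).** Work under $\mathsf H_0$. A last-stage rule corresponds to a function $f:\mathbb R^d\to[-1,1]$, with value $\int f(z)z^\top\vartheta\,\phi(z)\,dz$ in units of $\varsigma$.

A rule learned from the labels (15) is independent of $\vartheta$ given $\eta$. Its expected value is therefore at most $\gamma\,\mathbb E\|\eta/2\|=\gamma\,\mathbb E\|\vartheta\|/\sqrt2$. Also $\mathbb E\|\vartheta\|\ge\mathbb E\|\vartheta\|_1/\sqrt d=\gamma\rho$. So its expected regret is at least $0.23\gamma\rho$.

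The event that $\|\vartheta\|>1$ or $s\|\mathbf Z\|>1$ has probability at most $0.004$. Regret is always at most $2\gamma\|\vartheta\|$. By the Cauchy–Schwarz inequality, this event contributes at most $0.13\gamma\rho$. Off this event the simulated labels have the correct law. Hence some law in the submodel has expected regret at least $0.1\gamma\rho$. ∎

**Proof of Theorem 3.** Suppose such an estimator exists. Given the problem of Assumption 3 in dimension $k$, put $d=k^p$ for an integer $p>\max(2,1/\zeta)$. We convert its two cases into $\mathsf H_0$ and $\mathsf H_1$.

*(I) Embedding.* Append $d-k$ independent standard normal coordinates to each $x$. Apply one uniformly random rotation to all the resulting vectors. This gives pairs $(Z^0,\psi)$ with $Z^0\sim\mathcal N(0,I_d)$. In the second case of Assumption 3, $\psi=\Gamma u^\top Z^0+\mathcal N(0,\pi/2)$ for an unknown uniform unit vector $u$.

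Draw $\eta\sim\mathcal N(0,2s^2I)$. Independently, draw $\ell$ with the law of $\|\mathcal N(0,s^2I/2)\|$. Then $\vartheta=\eta/2+\ell u$ and $\eta$ have the required joint law. The algorithm knows $\eta$ and $\ell$, but not $\vartheta$.

*(II) Adjusting the frequency.* Put $\ell_*=(1+1/k)\rho/\sqrt2$, $q=\ell/\ell_*$ and $\omega=\Gamma/\ell_*$. The frequency $\omega$ is deterministic. Since $d^{-1/2}=o(1/k)$, we have $1-2/k\le q\le1$ with probability tending to one. Abort otherwise.

For each pair set $Z=qZ^0+\sqrt{1-q^2}\,G$, with a new standard normal vector $G$. Then $Z^0=qZ+\sqrt{1-q^2}\,G'$, where $G'$ is standard normal and independent of $Z$. Put $\psi'=\psi+\omega Z^\top\eta/2$. In the second case,
$$\psi'=\omega Z^\top\vartheta+\mathcal N(0,v)\pmod{2\pi},\qquad v=\pi/2+\Gamma^2(1-q^2)\le33\pi.$$
The noise is independent of $Z$, and $v$ is known. In the first case, $\psi'$ is uniform and independent of $Z$.

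*(III) Rejection sampling.* Let $a=e^{-17\pi}$. Keep $Z$ with probability $\{1+ae^{v/2}\cos\psi'\}/2$. The retained vectors have density $\phi$ in the first case and $p_\vartheta$ in the second. Each is retained with probability at least $1/3$, so $4N$ pairs yield $N$ of them with probability tending to one. We have thus generated $(\eta,Z_1,\dots,Z_N)$ under $\mathsf H_0$ or $\mathsf H_1$, up to total variation $o(1)$.

*(IV) Testing.* Here $\omega\rho\asymp\sqrt k$ and $\Lambda\asymp\rho/k$. Since $p>2$, we have $\Lambda\ge240s$ for large $k$. The assumed estimator gives $V$ to within $6d^{-\zeta}r_m$, which is $o(\Lambda)$ because $p\zeta>1$. Lemma 1 now gives a polynomial-time test with advantage at least $0.46-o(1)$. This contradicts Assumption 3. ∎

### A.3 A missing outcome as a regressor

**Proof of Proposition 2.** By the normal equations, $\beta=\mathbb E[R_2R_3]/\mathbb E[R_2^2]$, so $|\beta|\le C$. The remaining parameters are given by (1) with outcomes $(1+\beta)Y_2$ and $Y_3-\beta Y_2$. By Lemma 2 they are $C$-Lipschitz in $\beta$.

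It thus suffices to estimate $\beta$ to within $C(\varepsilon+r\delta)$ on half of the data. We then apply Theorem 1 on the other half, with outcomes and surrogates transformed using this estimate and rescaled by a constant.

Make the reductions of Section A.1, and put $s_0=\sigma/\sqrt n+1/\sqrt N$. As in Proposition 1(a), estimate the coefficients of the regression of $Y_i$ on $X_2$ to within $Cr$, for $i=2,3$. Let $\tilde R_i$ be the resulting residual and put $h_i=\mathbb P[X_2\tilde R_i]$. Then $\|h_i\|\le Cr$ and
$$\mathbb E[R_iR_j]=\mathbb P[\tilde R_i\tilde R_j]-h_i^\top\Sigma_2^{-1}h_j.$$

Estimate each mean by averaging its surrogate version over an unlabeled fold, and the difference from that version over a labeled fold. For the first term the variance is at most $Cs_0^2$.

For the second term use $\hat h_i^\top\hat\Sigma_2^{-1}\hat h_j'$, where $\hat h_i$ and $\hat h_j'$ come from disjoint folds. Each has covariance at most $Cs_0^2I$. By (12) the bias is at most $Cr^2\delta$, and the variance is at most $C(r^2s_0^2+ds_0^4)$.

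Since $\sqrt d\,s_0^2=\varepsilon^2\le2\varepsilon$, all these errors are $O(\varepsilon+r\delta)$. Truncating the estimated denominator below at $1/B$ gives the required estimate of $\beta$.

For the lower bound, take $Y_2=W_1$ to be an independent standard normal variable in the submodel of Section A.2. Then $\beta=0$ and the targets are unchanged. ∎

## Appendix B. Technical Lemmas

**Lemma 2.** Let $X$ and the rows of $\Phi$ be $2B$-sub-Gaussian under $\Pi$. Then:

(i) $\|\Pi[Xf]\|\le C\|f\|_{L_2(\Pi)}$;

(ii) $\Pi[f^2XX^\top]\preceq C\|f\|_{L_4(\Pi)}^2I$;

(iii) $g(\Phi\theta)-g(\Phi\theta')$ has sub-Gaussian norm at most $C\|\theta-\theta'\|$.

Consequently $D_t^\Pi$ is $C$-Lipschitz. On $\mathcal P$ we have $\|\theta_t\|\le C$, and changing every outcome by at most $x$ in $L_2$ changes every $\theta_t$ by at most $Cx$.

**Proof.** Parts (i) and (ii) follow from the Cauchy–Schwarz inequality in each direction. Part (iii) follows from $|g(x)-g(x')|\le\sum_a|x_a-x_a'|$. The consequences follow from (i), (iii) and backward induction in (1). ∎

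**Lemma 3.** We have $\|g_\tau-g\|_\infty\le C\tau$. Every partial derivative of $g_\tau$ of order $j\ge1$ is bounded by $\tau^{1-j}$. In particular, the Taylor series of $g_\tau$ about any point converges to $g_\tau$ everywhere.

**Proof.** The first claim holds because $g$ is Lipschitz and $\xi$ has a finite mean norm. The partial derivatives of $g$ lie in $[0,1]$ almost everywhere. The characteristic function of $\xi$ is supported in $[-1,1]^K$. So each $\partial_ag_\tau$ is bounded by one and has spectrum in $[-1/\tau,1/\tau]^K$. Bernstein's inequality states that $\|\partial_af\|_\infty\le\tau^{-1}\|f\|_\infty$ for bounded $f$ with such a spectrum. Apply it repeatedly. ∎

**Lemma 4.** Let $Z,Z'$ be independent and $b$-sub-Gaussian. If $b^2\|M\|_F\le1$, then $\mathbb E\exp|Z^\top MZ'|\le5$.

**Proof.** For $v\ne0$ we have $|v^\top Z|\le(v^\top Z)^2/(b^2\|v\|^2)+b^2\|v\|^2/4$. Hence $\mathbb Ee^{|v^\top Z|}\le2e^{b^2\|v\|^2/4}$, and the same holds for $Z'$. With $G$ an independent standard normal vector,
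$$\mathbb Ee^{|Z^\top MZ'|}\le2\,\mathbb Ee^{b^2\|MZ'\|^2/4}=2\,\mathbb Ee^{bG^\top MZ'/\sqrt2}\le4\,\mathbb Ee^{b^4\|M^\top G\|^2/8}\le4\big(1-b^4\|M\|_F^2/4\big)^{-1/2}\le5.\qquad∎$$

**Lemma 5.** For any $\kappa$-sampler with mean $\mu$, the vector $U_\tau$ in (7) satisfies (8).

**Proof.** The points $v^{(i)}$ form a Poisson process with finite intensity $\nu$. By (6),
$$\int v\,d\nu=\mu,\qquad M=\int vv^\top d\nu,\qquad\|M\|_F\le\frac{\tau^2}{8K^2B^2}.$$
We use the Mecke formula (Last and Penrose, 2017, Chapter 4). It states that the expected sum of a function $f$ over ordered $j$-tuples of points with distinct indices is $\int f\,d\nu^{j}$.

Put $x_0=\Phi\tilde\theta_{t+1}$ and $x=x_0+\Phi\mu$. Expanding the product in (7) over subsets $S$ of the indices gives
$$F_\tau(\Phi)=\sum_S\nabla^{|S|}g_\tau(x_0)\,[\Phi v^{(i)}:i\in S].$$
All series below converge absolutely, by Lemma 3 and because $\int(\|v\|+\|v\|^2)\,d\nu<\infty$.

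*(I) The mean.* The Mecke formula gives
$$\mathbb EF_\tau(\Phi)=\sum_{j\ge0}\frac1{j!}\nabla^jg_\tau(x_0)[\Phi\mu,\dots,\Phi\mu]=g_\tau(x).$$
The first bound in (8) follows from Lemmas 2(i) and 3.

*(II) The covariance kernel.* Let $\Phi'$ be a second feature matrix, with corresponding point $x'$. In $F_\tau(\Phi)F_\tau(\Phi')$, split each pair of subsets into $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, of sizes $j,l,l'$. The Mecke formula gives an integral over $j+l+l'$ points, with coefficient $1/(j!\,l!\,l'!)$.

Each unshared point integrates to $\mu$. The sums over $l$ and $l'$ are then Taylor series, which move the two base points to $x$ and $x'$. Each shared point contributes the matrix $q=\Phi M\Phi'^\top$. Therefore
$$\mathbb E[F_\tau(\Phi)F_\tau(\Phi')]=\sum_{j\ge0}\frac1{j!}\sum_{a,a'\in\{1,\dots,K\}^j}\partial_{a_1\cdots a_j}g_\tau(x)\;\partial_{a'_1\cdots a'_j}g_\tau(x')\prod_{i=1}^jq_{a_ia_i'}.$$
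The term $j=0$ is the product of the means. By Lemma 3, the covariance $\mathcal K(\Phi,\Phi')$ satisfies
$$|\mathcal K(\Phi,\Phi')|\le\tau^2\exp\Big(\tau^{-2}\sum_{a,a'=1}^K|q_{aa'}|\Big).$$

*(III) Integration.* Draw $(X,\Phi)$ and $(X',\Phi')$ independently from $\Pi_t$, which has finite support. By convexity and Lemma 4 with $b=2B$,
$$\mathbb E\,\mathcal K(\Phi,\Phi')^2\le\tau^4\max_{a,a'}\mathbb E\exp\big(2K^2\tau^{-2}|q_{aa'}|\big)\le5\tau^4.$$
Finally, $\mathrm{Cov}(U_\tau)=\mathbb E[XX'^\top\mathcal K(\Phi,\Phi')]$. For any matrix $A$ with $\|A\|_F=1$, we have $\mathbb E(X^\top AX')^2\le\|\Pi_t[XX^\top]\|^2\le C$. The Cauchy–Schwarz inequality gives $\langle A,\mathrm{Cov}(U_\tau)\rangle\le C\tau^2$, which is the second bound in (8). ∎

**Lemma 6.** Condition on the pilots. For large $C_2$, with probability at least $1-\alpha/4$, every $\Pi_t$ exists and
$$\sup_{\|\Delta\|\le C_1r}\|D_t^{\Pi_t}(\Delta)-D_t^{\mathbb P}(\Delta)\|\le3C_2r\delta.$$

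**Proof.** For $u,w$ in the respective unit balls, define
$$f_{u,w}=u^\top X_t\big\{g(\Phi_{t+1}(\tilde\theta_{t+1}+C_1rw))-g(\Phi_{t+1}\tilde\theta_{t+1})\big\}.$$
By Lemma 2(iii), $f_{u,w}-f_{u',w'}$ has sub-exponential norm at most $Cr(\|u-u'\|+\|w-w'\|)$. Also $f_{0,0}=0$.

For $j\ge1$, take a $2^{-j}$-net of the index set with log-cardinality at most $Cdj$. Link each point to a nearest point of the preceding net, starting from the origin. By Bernstein's inequality for sub-exponential averages, the expected maximum of $|(\mathbb P_N-\mathbb P)(f-f')|$ over the links at level $j$ is at most
$$Cr\,2^{-j}\big(\sqrt{dj/N}+dj/N\big).$$
The sum over $j$ is at most $Cr\delta$. By Markov's inequality, with probability at least $1-\alpha/4$,
$$\sup_{\|\Delta\|\le C_1r}\|D_t^{\mathbb P_N}(\Delta)-D_t^{\mathbb P}(\Delta)\|\le C_2r\delta\quad\text{for all }t<T. \tag{16}$$

It remains to show that (5) is feasible on this event. Take conditional expectations of $(X_t,\Phi_{t+1})$ along increasing finite partitions that generate its $\sigma$-field. These have finite support, and they are $B$-sub-Gaussian by Jensen's inequality. They converge in $L_2$, so the corresponding maps $D_t$ converge to $D_t^{\mathbb P}$ uniformly on bounded sets.

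For each such law, the exponential moments that define $2B$-sub-Gaussianity are at most $2^{1/4}<2$. A sufficiently small rational perturbation of its atoms and masses is therefore $2B$-sub-Gaussian. Hence some enumerated law has its map $D_t$ within $C_2r\delta$ of $D_t^{\mathbb P}$ on the ball. By (16) it satisfies (5). Combining (5) and (16) gives the stated bound. ∎
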